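# Gene Rankings From Split Logistic Regression Ensembles: A Threshold Law, a Reversal and a Repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split logistic regression fits several sparse models jointly, penalizes them for sharing genes, and ranks each gene by the number of models that select it. We determine what this number measures when the genes follow a Gaussian factor model and outnumber the samples. It is governed by the uniqueness of a gene, that is, the variance that the factors leave unexplained. When the effects are spread over many genes, almost every selected gene appears in one model if its uniqueness is below an explicit threshold, and in all models if it is above, whatever its effect on the outcome. The ranking can therefore be reversed. In a correctly specified model, every active gene can tie for last place among the selected genes while a growing number of null genes tie for first. We show that capping the diversity penalty removes this defect. With the cap, the number of models that share a gene is a rounded measure of its contribution to the log-likelihood.

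*Keywords:* Diversity penalty; Factor model; High-dimensional classification; Split modeling; Variable importance.

## 1 Introduction

A gene expression study is usually expected to deliver both a classifier and a short list of genes for further investigation. The list is the harder of the two. Genes are co-expressed in large groups, so many different subsets predict about equally well, and a single sparse model reports only one of them.

Christidis, Van Aelst and Zamar (2021) address this problem with split logistic regression. Their method fits $G$ sparse models at once and charges a diversity penalty whenever two models use the same gene. Genes are then ranked by the number of models that contain them, which we call their *votes*. The rationale is that sharing is costly, so only a gene that reduces the loss substantially should be shared. Their theory establishes consistency of the predictions, while the ranking is supported by a data example.

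We ask what the votes measure. The difficulty with the rationale is that the loss reduction due to a gene and the penalty for sharing it are both essentially quadratic in its coefficient. The size of the effect then cancels from the comparison. What remains is how well the other genes can substitute for the gene in question.

We make this precise in high-dimensional factor models and obtain three results.

1. The votes obey a threshold law in the uniqueness of the genes. For equicorrelated genes, the models pass from identical to disjoint at an explicit value of the diversity parameter.
2. When the active genes are the most strongly co-expressed ones, the ranking can be reversed, even though the coefficients of the same fit separate active from null genes perfectly.
3. A capped diversity penalty gives the votes their intended meaning.

The results are asymptotic. They hold simultaneously over a range of tuning parameters, so they cover any data-driven choice within that range.

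Section 2 reviews related work. Section 3 states the threshold law, and Section 4 draws its consequences for gene rankings. Section 5 introduces the capped penalty, and Section 6 discusses limitations and open questions. All proofs are in the Appendix.

## 2 Variable Selection With Correlated Predictors

### 2.1 Sparse Methods

Exact support recovery by the Lasso essentially requires an irrepresentable condition on the design (Zhao and Yu, 2006), which common factors can violate. Fan, Ke and Wang (2020) remove estimated factors before selecting variables. Kelner et al. (2024) show that the idiosyncratic variances give a suitable scaling for the Lasso in the presence of latent variables. Bratsberg, Thoresen and Goeman (2025) argue that omics data are well described by pervasive factors and a dense coefficient vector of bounded $\ell_1$ norm, and they bound the prediction error of the Lasso in that setting. Our assumptions are close to theirs. All of this work concerns a single model.

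### 2.2 Ensemble Methods

Importance scores derived from ensembles are known to be distorted by correlation. Toloşi and Lengauer (2011) document a bias against groups of correlated features, and a recent preprint (arXiv:2612.38959) shows that random forests can rank independent noise above correlated signal. In stability selection (Meinshausen and Bühlmann, 2010), correlated variables divide their votes across subsamples. Faletto and Bien (2022) prove this for three predictors, two of which have correlation tending to one. These results concern randomized ensembles, whose members are fitted separately.

The closest earlier work is Christidis et al. (2020), who introduced the diversity penalty for least squares. Their Proposition 1 treats two models and orthogonal predictors, and shows that sharing is then decided by the tuning parameters alone. Their Proposition 2 treats two models and two predictors, and indicates that correlation lowers the penalty needed to separate the models. These calculations are the starting point for our threshold law. To our knowledge, no earlier result describes which variables are shared in high dimensions, where noise drives much of the selection and the objective is not convex.

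## 3 Votes in Split Logistic Regression

Let $(x_i,y_i)\in\mathbb R^p\times\{0,1\}$, $1\le i\le n$, be independent and identically distributed. Write $\phi(v)=\log(1+e^v)$ and $S=\phi'$. The empirical loss and the elastic net penalty are

$$
\mathcal V_n(\beta_0,\beta)=\frac1n\sum_{i=1}^n\left\{\phi(\beta_0+x_i^T\beta)-y_i(\beta_0+x_i^T\beta)\right\},\qquad
P_s(\beta)=\alpha\|\beta\|_1+\frac{1-\alpha}2\|\beta\|^2,
$$

where $\|\cdot\|$ is the Euclidean norm. Split logistic regression minimizes

$$
\mathcal J=\sum_{g=1}^G\left\{\mathcal V_n(\beta_0^g,\beta^g)+\lambda_sP_s(\beta^g)\right\}+\lambda_d\sum_{g<h}\sum_{j=1}^p|\beta_j^g\beta_j^h|. \tag{1}
$$

The last term equals $\lambda_d/2$ times the sum over ordered pairs, as in the consistency proof of Christidis, Van Aelst and Zamar (2021). The ensemble coefficients are $\bar\beta=G^{-1}\sum_g\beta^g$. The votes and the importance sets are

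$$
N_j=\#\{g:\beta_j^g\ne0\},\qquad \mathcal A_k=\{j:N_j\ge k\}.
$$

We fix integers $G\ge2$ and $K\ge1$, and constants $\alpha\in(0,1]$, $a\in(0,1/2)$ and $0<c_0\le1\le C_0$. Everything else may vary with $n$, subject to the following conditions.

**(C1)** The predictors satisfy $x=\Lambda F+u$, where $F\sim N(0,I_K)$ and $u\sim N(0,\Psi)$ are independent and $\Psi=\operatorname{diag}(\psi_1,\dots,\psi_p)$. The rows of $\Lambda$ satisfy $\|\Lambda_j\|^2+\psi_j=1$. Moreover, $\psi_j\ge c_0$, $\Lambda^T\Lambda\succeq c_0pI_K$ and $n\le p\le n^{C_0}$.

**(C2)** The response satisfies $\mathbb P(y=1\mid F,u)=S(\beta_0^*+x^T\beta^*)$, where
$$|\beta_0^*|+\|\beta^*\|_1\le C_0,\qquad \|\beta^*\|_\infty\le C_0n^{-a},\qquad \|\Lambda^T\beta^*\|\ge c_0.$$

**(C3)** The tuning parameters satisfy $C_*\sqrt{\log(p)/n}\le\alpha\lambda_s\le(\log n)^{C_0}/\sqrt n$ and $0\le\lambda_d\le C_0$, where $C_*$ is a sufficiently large constant.

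Thus the predictors are standardized in the population, the total signal is of constant order, and no single gene carries a fixed share of it. The vector $\beta^*$ may be sparse or dense. Following the terminology of factor analysis, $\psi_j$ is the *uniqueness* of gene $j$. We call the gene *active* if $\beta_j^*\ne0$ and *null* otherwise. Define

$$
w=\mathbb E\{\operatorname{Var}(y\mid x)\},\qquad \tau=\lambda_d/w .
$$

We write $A\lesssim B$ if $A\le C(\log n)^CB$ for a constant $C$.

**Theorem 1.** *Assume (C1) and (C2), and fix $\epsilon\in(0,1)$. With probability tending to one, the following statements hold for all tuning parameters in (C3).*

*(a) At every coordinatewise minimizer of (1), $n^a\lesssim|\mathcal A_1|\lesssim n^{1/2}$.*

*(b) At every local minimizer,*
$$\sum_{j:\,\psi_j\le\tau-\epsilon}(N_j-1)_+\le(K-1)G.$$

*(c) At every global minimizer,*
$$
\frac{\#\{j:\psi_j\ge\tau+\epsilon,\ 0<N_j<G\}}{|\mathcal A_1|}\lesssim\left(\frac{n^{1-2a}}{|\mathcal A_1|}\right)^{1/6}.
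$$
*In particular, this proportion tends to zero if $a>1/3$.*

*(d) If $\psi_j\ge\tau+\epsilon$ for all $j$, then the $G$ models are identical at every coordinatewise minimizer.*

For $a>1/3$, the theorem determines the votes of almost all selected genes whose uniqueness is not close to $\tau$. Those below the threshold receive one vote and those above it receive $G$. The outcome influences which genes are selected, but it affects their order only through the single number $w$.

Consider equicorrelated genes with correlation $\rho$, as in Scenario 1 of Christidis, Van Aelst and Zamar (2021). Here $K=1$ and $\psi_j=1-\rho$. At every local minimizer, the models are identical when $\lambda_d\le w(1-\rho-\epsilon)$ and pairwise disjoint when $\lambda_d\ge w(1-\rho+\epsilon)$. On either side of this transition, all selected genes are tied.

Part (d) also applies whenever $\lambda_d\to0$, which includes the scaling $\lambda_d\asymp\sqrt{\log(p)/n}$ of their consistency theorem. The ensemble is then a single elastic net, with ridge parameter $(1-\alpha)\lambda_s+(G-1)\lambda_d$. For every $\lambda_d$, taking $G$ copies of this elastic net gives a coordinatewise minimizer. This is why part (b) requires local minimality.

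## 4 Ranking Genes by Their Votes

One might hope that the genes with large effects are the exceptions allowed by Theorem 1. We now rule this out. Put

$$r=n^{-1/4-a/2},$$

and call gene $j$ *strong* if $|\beta_j^*|\ge n^\epsilon r$. Since $r$ is polynomially smaller than $n^{-a}$, the effects of strong genes can differ by a power of $n$.

We show in Appendix C that the coefficients of a strong gene, divided by $\beta_j^*$, asymptotically minimize

$$
Q(v)=\frac12\sum_{g=1}^G(v_g-1)^2+\sum_{g<h}\min(\varrho|v_gv_h|,\kappa),\qquad v\in\mathbb R^G, \tag{2}
$$

with $\varrho=\tau/\psi_j$ and $\kappa=\infty$. The effect of the gene does not appear in this problem. Finite values of $\kappa$ are needed in Section 5.

**Proposition 1.** *If $0\le\varrho<1$ and $\kappa=\infty$, the unique minimizer of $Q$ has all entries equal to $1/\{1+(G-1)\varrho\}$. If $\varrho>1$ and $\kappa\in[0,\infty]$, every minimizer lies in $\{0,1\}^G$, and its number $N$ of ones minimizes*

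$$
\frac{G-N}2+\kappa\binom N2,\qquad 0\le N\le G, \tag{3}
$$

*with the convention $\infty\cdot0=0$. In particular, $N=1$ if $\kappa=\infty$.*

**Theorem 2.** *In the setting of Theorem 1, with probability tending to one, the following holds for all tuning parameters in (C3), all global minimizers of (1) and all strong genes:*

$$
N_j=1\ \text{ if }\psi_j\le\tau-\epsilon,\qquad N_j=G\ \text{ if }\psi_j\ge\tau+\epsilon.
$$

*In both cases, uniformly in $j$,*
$$\bar\beta_j=\frac{\{1+o(1)\}\,\beta_j^*}{1+(G-1)\min(1,\tau/\psi_j)}.$$

A gene with one vote thus contributes only $1/G$ of its effect to the ensemble. The missing signal must be supplied by other genes, and these may be null genes that all models share.

**Corollary 1.** *Assume (C1)–(C3) with $a>1/4$. Suppose that every active gene is strong and has $\psi_j\le\tau-\epsilon$, and that every null gene has $\psi_j\ge\tau+\epsilon$. With probability tending to one, every global minimizer of (1) has the following properties.*

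*(a) Every active gene has exactly one vote, so $\mathcal A_2,\dots,\mathcal A_G$ contain only null genes.*

*(b) $|\mathcal A_G|=n^{1/2+o(1)}$ and $|\mathcal A_G|/|\mathcal A_1|\to1$.*

*(c) Every active gene has a larger value of $|\bar\beta_j|$ than every null gene.*

For example, take one factor and $\lceil n^{1/3}\rceil$ hub genes with loading $\sqrt{0.8}$ and effect $n^{-1/3}$. Let all other genes be null, with loading $\sqrt{0.2}$. Then $a=1/3$, and for any fixed $\epsilon\le1/12$ the results give the following picture.

| Diversity parameter | Fitted models | Ranking of the selected genes |
|---|---|---|
| $\tau\le0.2-\epsilon$ | identical | all tied |
| $0.2+\epsilon\le\tau\le0.8-\epsilon$ | share only null genes | reversed |
| $\tau\ge0.8+\epsilon$ | disjoint | all tied |

Outside two arbitrarily narrow windows, no value of $\lambda_d$ in (C3) ranks an active gene above a selected null gene.

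## 5 A Capped Diversity Penalty

For the votes to reflect effect sizes, the cost of sharing a gene must grow more slowly than the benefit. We borrow the idea of capping from sparse regression (Zhang, 2010) and minimize

$$
\mathcal J_\mu=\sum_{g=1}^G\left\{\mathcal V_n(\beta_0^g,\beta^g)+\lambda_sP_s(\beta^g)\right\}+\sum_{g<h}\sum_{j=1}^p\min\left(\lambda_d|\beta_j^g\beta_j^h|,\ \mu\right). \tag{4}
$$

The choice $\mu=\infty$ gives (1). We measure the importance of gene $j$ by

$$I_j=\tfrac12\,w\,\psi_j(\beta_j^*)^2 .$$

To second order, this is the increase in expected loss when the gene's own contribution $\beta_j^*u_j$ is removed from the true linear predictor.

**Theorem 3.** *Assume (C1) and (C2), and fix $\epsilon\in(0,1)$. With probability tending to one, the following holds for all tuning parameters in (C3) with $\lambda_d\ge1/2$, all $\mu\ge n^\epsilon r^2$ and all global minimizers of (4). For $2\le k\le G$,*

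$$
\{j:I_j\ge(k-1+\epsilon)\mu\}\ \subseteq\ \mathcal A_k\ \subseteq\ \{j:I_j>(k-1-\epsilon)\mu\}.
$$

The importance sets are now level sets of $I_j$, up to an arbitrarily small margin. No null gene is shared, and each vote after the first corresponds to a further amount $\mu$ of importance. In the example of Section 4, the choice $\lambda_d=1$ and $\mu=n^{-3/4}$ makes $\mathcal A_G$ exactly the set of active genes.

Fixing each minimum in (4) at its currently smaller argument majorizes the objective by a weighted elastic net problem in each model. Block coordinate descent therefore remains available as a descent method. As for (1), it is not guaranteed to reach a global minimizer.

## 6 Discussion and Future Directions

Under a factor model, the votes of split logistic regression record how hard a gene is to replace by the other genes. This favors genes on the periphery of a co-expression module over its hubs. The ensemble coefficients retain information about the effects, and the capped penalty transfers that information to the votes.

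The analysis has several limits. It keeps $G$ and $K$ fixed, assumes Gaussian predictors with independent idiosyncratic parts, and excludes genes whose effects are of constant order. Cross-validation may choose $\lambda_s$ below the range in (C3). We have not studied small samples, and the results do not imply that the particular genes reported by Christidis, Van Aelst and Zamar (2021) are false discoveries.

Theorem 1(c), Theorems 2 and 3 and Corollary 1 concern global minimizers. It would be useful to know whether they extend to the output of a practical algorithm. The behavior inside the window $\psi_j\approx\tau$, the optimal exponent in Theorem 1(c), and a data-driven choice of $\mu$ also remain open.

## Appendix

The proofs are divided into three parts.

- **Appendix A** describes all stationary points of (1) and (4).
- **Appendix B** proves Theorem 1.
- **Appendix C** proves the results of Sections 4 and 5.

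## A Asymptotics of Stationary Points

### A.1 Preliminaries

The letters $c$ and $C$ denote positive constants that may change from line to line, and $\tilde O(x)$ denotes a quantity whose absolute value is $\lesssim x$. We take $n$ sufficiently large, and all bounds are uniform in the tuning parameters. Put

$$b=n^{-a},\qquad\lambda=\alpha\lambda_s,\qquad\gamma=(1-\alpha)\lambda_s,\qquad\nu=\frac1{\sqrt n\log n}.$$

Then $n^{-1/2}\le r\le b$, $r^2=b/\sqrt n$ and $\|\beta^*\|^2\le Cb$.

Let $U$ be the matrix with rows $u_i^T$ and columns $U_j$, and let $z_i=(1,F_i,u_i)$. A model $(\beta_0,\beta)$ has linear predictor $z_i^Tt$, where $t=(\theta,\beta)$ and $\theta=(\beta_0,\Lambda^T\beta)$. We write $t^g=(\theta^g,\beta^g)$ for model $g$, $t^*=(\theta^*,\beta^*)$ for the true model, and $t^\circ=(\theta^*,0)$. The corresponding vectors of probabilities $S(z_i^Tt)$ are $q^g$, $q^*$ and $q^\circ$.

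For arbitrary $t\in\mathbb R^{K+1}\times\mathbb R^p$, define

$$
\Phi_n(t)=\frac1n\sum_i\phi(z_i^Tt),\qquad\Phi=\mathbb E\Phi_n,\qquad W(t)=\mathbb ES'(z^Tt),
$$

and let $H_n$ and $H$ be the Hessians of $\Phi_n$ and $\Phi$. Note that $w=W(t^*)\in[c,1/4]$. We use four facts.

- **(F1)** On any bounded set of $t$, we have $H(t)\succeq cI$.
- **(F2)** $W$ is Lipschitz, and $H$ is Lipschitz in operator norm.
- **(F3)** $\nabla_\beta\Phi(t)=W(t)\Psi\beta$. The matrix $H(\theta,0)$ is block diagonal, with $\beta$-block $W(\theta,0)\Psi$.
- **(F4)** $\Phi(\theta,\beta)=\Phi(\theta,0)+\frac12W(\theta,0)\beta^T\Psi\beta+O(\|\beta\|^4)$.

To verify them, note that $c_0I\preceq\mathbb Ezz^T\preceq I$ and $\mathbb E(z^Td)^4\le C\|d\|^4$. By the Cauchy–Schwarz and Chebyshev inequalities, restricting $\mathbb E(z^Td)^2$ to $\{|z^Tt|\le M\}$ loses at most half of it when $M$ is a large constant. This gives (F1). Hölder's inequality gives (F2), because $S'$ is Lipschitz. Gaussian integration by parts and the independence of $F$ and $u$ give (F3). A Taylor expansion in the symmetric variable $u^T\beta$ gives (F4).

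### A.2 Probability Bounds

**Lemma 1.** *The following hold with probability tending to one.*

*(i) $\|\nabla\mathcal V_n(\beta_0^*,\beta^*)\|_\infty\le C\sqrt{\log(p)/n}$. Whenever $|\beta_0|+\|\beta\|_1\le n$,*
$$|(\mathcal V_n-\mathbb E\mathcal V_n)(\beta_0,\beta)|\le C\sqrt{\log(p)/n}\,(1+|\beta_0|+\|\beta\|_1).$$

*(ii) $\max_j|n^{-1}\sum_ix_{ij}^2-1|=o(1)$, $\ \bar y\in[c,1-c]$, $\ \|q^*-q^\circ\|^2\lesssim nb$ and $\|U\Lambda\|_{\rm op}\lesssim\sqrt{np}$.*

*(iii) $\|U_J\|_{\rm op}\lesssim\sqrt n$ for every set $J$ of at most $n$ columns. For all $k\le n$ and all $t,d,d'$ with at most $k$ nonzero entries each,*
$$|d^T\{H_n(t)-H(t)\}d'|\lesssim\sqrt{k/n}\,\|d\|\,\|d'\|.$$

*Proof.* (i) The entries of the gradient and the coefficients of the linear part of $\mathcal V_n$ are averages of sub-Gaussian variables, so a union bound controls them. For the part involving $\phi$, consider the largest deviation over $|\beta_0|+\|\beta\|_1\le R$. By symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12), its mean is at most $CR\sqrt{\log(p)/n}$. It is an $R/\sqrt n$-Lipschitz function of the standard Gaussian variables that generate the design. It therefore exceeds its mean by $R\sqrt{2\log(p)/n}$ with probability at most $1/p$. Take a union bound over the powers of two $R\in[1,2n]$.

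(ii) The first claim follows from chi-squared tails and the second from Chebyshev's inequality. The others follow from Markov's inequality, since $|q_i^*-q_i^\circ|\le|u_i^T\beta^*|$ and $\mathbb E\|U\Lambda\|_F^2\le np$.

(iii) A $k\times k$ standard Gaussian matrix has operator norm above $2\sqrt k+x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). The matrix with rows $z_i^T$ has at most $n^{Ck}$ submatrices with at most $k$ rows and $k$ columns. Hence, for all $k\le2n$, these submatrices have squared norm at most $kM$, where $M=C\log n$. This proves the first claim.

For the second, polarization reduces the problem to $d=d'$, $\|d\|=1$ and $k\le2n$. By the submatrix bound, fewer than $k$ indices satisfy $(z_i^Td)^2>M$, and their squares sum to at most $kM$. Truncating $(z^Td)^2$ at $M$ thus changes $d^TH_n(t)d$ by at most $kM/n$. By Gaussian tails, it changes $d^TH(t)d$ by at most $1/n$. The truncated integrand is

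$$
S'(z^Tt)\min\{(z^Td)^2,M\}=\int_0^{1/4}\!\!\int_0^M\mathbb I\{S'(z^Tt)>v,\ (z^Td)^2>v'\}\,dv'\,dv .
$$

Each of these events is a fixed Boolean combination of four half-spaces, each involving at most $k$ coordinates. Their class has $n$th shatter coefficient $\mathcal S\le n^{Ck}$. Its largest empirical deviation exceeds $x$ with probability at most $8\mathcal Se^{-nx^2/32}$ (Devroye, Györfi and Lugosi, 1996, Theorem 12.5). Take $x=C\sqrt{k\log(n)/n}$ and sum over $k$. ∎

The next lemma isolates the noise in the gene scores. It also shows that few scores lie very close to a selection threshold, compared with the number that exceed it.

**Lemma 2.** *On an enlarged probability space there is a random vector $\zeta\in\mathbb R^p$ for which the following hold with probability tending to one.*

*(i) $\|\zeta\|_\infty\le C\sqrt{\log(p)/n}$, and*
$$U^T(y-q^\circ)/n=w\Psi\beta^*+\zeta+e^\circ,\qquad \|e_J^\circ\|^2\lesssim(1+|J|b)/n\ \text{ for all }J.$$

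*(ii) Put $Z_j(\xi)=w\psi_j\beta_j^*+\zeta_j+\Lambda_j^T\xi$. For all $\|\xi\|\le1$, $\lambda'\in[0,1]$ and $\eta\in[1/n,1]$,*
$$
\#\left\{j:\big||Z_j(\xi)|-\lambda'\big|\le\eta\nu\right\}\lesssim1+\eta\,\#\{j:|Z_j(\xi)|>\lambda'+\nu\}.
$$

*Proof.* (i) Let $\chi_i$ be $u_i^T\beta^*$ divided by its standard deviation, and let $h=\operatorname{Cov}(u_i,\chi_i)$, so that $\|h\|\le1$. With new independent standard Gaussian variables $\chi_i'$, set $\tilde u_i=u_i-h\chi_i+h\chi_i'$. Then $\tilde u_i\sim N(0,\Psi)$ is independent of $(F_i,\chi_i,y_i)$. Define

$$\zeta=\frac1n\sum_i\tilde u_i(y_i-q_i^*).$$

Given the residuals $y-q^*$, the $\zeta_j$ are independent centered Gaussian variables with variances $\psi_j\|y-q^*\|^2/n^2$. With probability tending to one, these variances lie in $[c/n,1/n]$. This gives the bound on $\|\zeta\|_\infty$. The remainder is

$$
e^\circ=\frac hn\sum_i(\chi_i-\chi_i')(y_i-q_i^*)+\left\{U^T(q^*-q^\circ)/n-w\Psi\beta^*\right\}.
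$$

The first term has expected squared norm at most $2/n$. The second has mean zero by (F3). Its summands $u_{ij}(q_i^*-q_i^\circ)$ have sub-exponential norm at most $C\sqrt b$, so Bernstein's inequality bounds all its entries by $\tilde O(\sqrt{b/n})$.

(ii) Condition on the residuals and fix $(\xi,\lambda',\eta)$. Let $Y$ be $Z_j(\xi)$ or $-Z_j(\xi)$, with standard deviation $\sigma\asymp n^{-1/2}$. If $|\mathbb EY-\lambda'|\le\sigma\log n$, the density of $Y$ varies by a bounded factor on $[\lambda'-3\nu,\lambda'+3\nu]$. Otherwise this interval has probability at most $1/p$. In both cases,

$$\mathbb P(|Y-\lambda'|\le2\eta\nu)\le1/p+C\eta\,\mathbb P(Y>\lambda'+2\nu).$$

Summing over $j$ and both signs gives

$$
\mathbb E\,\#\left\{j:\big||Z_j|-\lambda'\big|\le2\eta\nu\right\}\le2+C\eta\,\mathbb E\,\#\{j:|Z_j|>\lambda'+2\nu\}.
$$

Both counts are sums of independent indicators. By Chernoff's bounds, such a count with mean $L$ lies in $[L/2-C\log n,\,2L+C\log n]$, except with probability smaller than any prescribed power of $1/n$. We apply this on a grid of mesh $n^{-2}$ in $(\xi,\lambda',\eta)$, which has polynomial size. Rounding to the grid changes $|Z_j|-\lambda'$ by $O(n^{-2})=o(\eta\nu)$. The factors of two above absorb this change. ∎

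From now on we work on the events of Lemmas 1 and 2, and all arguments are deterministic.

### A.3 Stationary Points

Let $\mathcal M_g$ be the support of $\beta^g$, and put

$$s=|\mathcal A_1|,\qquad m_j=\sum_g|\beta_j^g|,\qquad R^g=\frac1n\sum_ix_i(y_i-q_i^g).$$

We call an ensemble *stationary* if $\sum_i(y_i-q_i^g)=0$ for all $g$, and there are weights $\omega_j^{gh}\in[0,\lambda_d]$ such that

$$
R_j^g-\gamma\beta_j^g\in\Big(\lambda+\sum_{h\ne g}\omega_j^{gh}|\beta_j^h|\Big)\,\partial|\beta_j^g|\quad\text{for all }j,g. \tag{5}
$$

Every coordinatewise minimizer of (4) is stationary. Indeed, fixing each minimum at its smaller argument gives a majorant that agrees with (4) at that point and is convex in each coordinate. This yields (5) with $\omega_j^{gh}=\lambda_d\,\mathbb I\{\lambda_d|\beta_j^g\beta_j^h|<\mu\}$. Local minimizers of (1) are coordinatewise minimizers, because (1) is convex in each coordinate.

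**Lemma 3.** *Every stationary ensemble has the following properties.*

*(i) $\|t^g-t^\circ\|\lesssim\sqrt b$, $\ \|m\|_1\lesssim1$, $\ \|m\|_\infty\lesssim b$ and $1/b\lesssim s\lesssim\sqrt n$.*

*(ii) With $w_g=W(t^g)=w+o(1)$,*
$$U_j^T(y-q^g)/n=w\psi_j\beta_j^*-w_g\psi_j\beta_j^g+\tilde O(r).$$
*The same expansion holds for $R_j^g$.*

*(iii) $m_j\le C(|\beta_j^*|+E_j)+\tilde O(n^{-1/2})$ for numbers $E_j\ge0$ with $\max_jE_j\lesssim r$ and $\|E_{\mathcal A_1}\|\lesssim r$.*

*(iv) For $\eta\in[1/n,1]$,*
$$\#\{j\in\mathcal A_1:m_j\le\eta\nu\}\lesssim\eta s+(1+sb)/\eta^2.$$

*Proof. Step 1: consistency.* By stationarity, model $g$ minimizes the convex function

$$\mathcal V_n(\beta_0,\beta)+\lambda_sP_s(\beta)+\sum_j\sum_{h\ne g}\omega_j^{gh}|\beta_j^h||\beta_j|.$$

Comparison with zero gives $\|\beta^g\|_1\le\sqrt n$. The fitted probabilities average to $\bar y\in[c,1-c]$, and $n^{-1}\sum_i|x_i^T\beta^g|\le2\|\beta^g\|_1$. Markov's inequality over $i$ therefore gives $|\beta_0^g|\le C(1+\|\beta^g\|_1)$. Comparison with the true model gives

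$$
\mathcal V_n(\beta_0^g,\beta^g)-\mathcal V_n(\beta_0^*,\beta^*)+\lambda\|\beta^g\|_1\le C\lambda_s+C\sqrt b\,\|m\|. \tag{6}
$$

Put $\delta_g=\|t^g-t^*\|$. By (F1) and convexity, the expected excess loss of model $g$ is at least $c\min(\delta_g,\delta_g^2)$. For large $C_*$, Lemma 1(i) and (6) yield

$$
c\min(\delta_g,\delta_g^2)+\tfrac\lambda2\|\beta^g\|_1\le C\lambda_s+C\sqrt b\,\|m\|.
$$

Since $\|m\|\le G(\max_g\delta_g+C\sqrt b)$ and $b\to0$, we obtain

$$\|t^g-t^\circ\|\lesssim\sqrt b,\qquad\|m\|_1\lesssim b\sqrt n .$$

In particular, $w_g=w+o(1)$ by (F2). Finally, since $S$ is $1/4$-Lipschitz,

$$\phi(v')-\phi(v)-S(v)(v'-v)\ge2\{S(v')-S(v)\}^2.$$

Together with (6) and the gradient bound in Lemma 1(i), this gives $\|q^g-q^*\|^2\lesssim nb$. Hence $\|q^g-q^\circ\|^2\lesssim nb$.

*Step 2: the scores.* Put $\xi^g=n^{-1}\sum_iF_i(y_i-q_i^g)$ and $T^g=U^T(q^g-q^\circ)/n$. Then

$$
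R^g=\Lambda\xi^g+U^T(y-q^g)/n,\qquad R_j^g=Z_j(\xi^g)+e_j^\circ-T_j^g. \tag{7}
$$

By (5), $|R_j^g|\le\lambda+(C_0+1)m_j$ for all $j$, and $|R_j^g|\ge\lambda$ for $j\in\mathcal M_g$. Multiplying the first identity in (7) by $\Lambda^T$ gives

$$c_0p\|\xi^g\|\le\|R^g\|_1+\|U\Lambda\|_{\rm op}/\sqrt n\lesssim p\lambda+b\sqrt n+\sqrt p.$$

Thus $\|\xi^g\|\lesssim n^{-1/2}$. Define

$$D_j=(C_0+1)m_j+|e_j^\circ|+\sum_g|T_j^g|,\qquad B=\{j:D_j>\nu\}.$$

Then $|Z_j(\xi^g)|\le\lambda+D_j$ for all $j$, and $\big||Z_j(\xi^g)|-\lambda\big|\le D_j$ for $j\in\mathcal M_g$. Applying Lemma 2(ii) to each model gives

$$
\#\{j\in\mathcal A_1:D_j\le\eta\nu\}\lesssim1+\eta|B|,\qquad\text{and hence}\qquad s\lesssim1+|B|. \tag{8}
$$

*Step 3: sparsity.* We use a counting observation. Suppose that a vector $e$ satisfies $\|e_J\|^2\lesssim(L+|J|b)/n$ for all $|J|\le n$, where $1\le L\lesssim nb$. Then only $\tilde O(L)$ of its entries exceed $c\nu$ in absolute value. Indeed, if $k$ entries do, then $k'=\min(k,n)$ satisfies $k'\lesssim L+k'b$. Since $b$ is a negative power of $n$, this forces $k'\lesssim L$, so $k'<n$ and $k=k'$.

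The observation applies to $e^\circ$ with $L=1$. By Step 1 and Lemma 1(iii), it applies to $T^g$ with $L=nb$. Also $\|m\|_1/\nu\lesssim nb$. Therefore $|B|\lesssim nb$, and (8) gives $s\lesssim nb$.

We can now apply the Hessian bound in Lemma 1(iii) along the segment from $t^\circ$ to $t^g$. The vector $T^g$ is the increment of $\nabla_\beta\Phi_n$ along this segment, and by (F3) the increment of $\nabla_\beta\Phi$ is $w_g\Psi\beta^g$. Testing their difference against unit vectors supported on $J$ shows that

$$
E_j:=|e_j^\circ|+\sum_g|T_j^g-w_g\psi_j\beta_j^g|\quad\text{satisfies}\quad\|E_J\|^2\lesssim\frac{1+(s+|J|)b}n\quad(|J|\le n). \tag{9}
$$

We have $D_j\le Cm_j+E_j$. The counting observation with $L=1+sb$ gives

$$|B|\lesssim1+sb+\min(s,\sqrt n\,\|m\|_1).$$

Combining this with (8) and absorbing the term $sb$, we obtain

$$
|B|\lesssim1+s,\qquad s\lesssim1+\sqrt n\,\|m\|_1. \tag{10}
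$$

*Step 4: the $\ell_1$ norm.* For $j\in\mathcal M_g$, relations (5) and (7) imply

$$
\lambda+w_g\psi_j|\beta_j^g|\le\operatorname{sign}(\beta_j^g)Z_j(\xi^g)+E_j. \tag{11}
$$

This proves the inequality for $m_j$ in (iii). Let $\mathcal E=\|E_{\mathcal A_1}\|$. Let $J_1=\{j:|\beta_j^*|>n^{-1/2}\}$, and let $J_0$ be its complement. Since $|J_1|\le C_0\sqrt n$, summing (11) gives $\|\beta_{J_1}^g\|_1\lesssim1+n^{1/4}\mathcal E$.

On $J_0$ we have $|w\psi_j\beta_j^*+\zeta_j|\le\lambda/2$ when $C_*$ is large. Multiplying (11) by $|\beta_j^g|$ and summing over $J_0$ gives

$$
\tfrac\lambda2\|\beta_{J_0}^g\|_1+c\|\beta_{J_0}^g\|^2\le\|\xi^g\|\left(\|\Lambda^T\beta^g\|+\|\beta_{J_1}^g\|_1\right)+\mathcal E\|\beta_{J_0}^g\|.
$$

The last term is at most $c\|\beta_{J_0}^g\|^2+C\mathcal E^2$, and $\|\Lambda^T\beta^g\|\le C$ by Step 1. Using (9), we conclude that

$$\|m\|_1\lesssim1+\sqrt n\,\mathcal E^2\lesssim1+sb/\sqrt n.$$

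Substitution in (10) yields $s\lesssim\sqrt n$, and then $\|m\|_1\lesssim1$.

Now (9) gives $\mathcal E\lesssim r$ and $\max_jE_j\lesssim r$. This completes (iii), proves (ii) through (7), and shows that $\|m\|_\infty\lesssim b$. Since $c_0/2\le\|\Lambda^T\beta^g\|\le s\|m\|_\infty$, part (i) follows.

For (iv), inequality (9) shows that $\tilde O\{(1+sb)/\eta^2\}$ selected genes have $E_j>\eta\nu$. The other genes counted in (iv) have $D_j\le C\eta\nu$. If $C\eta\le1$, their number is $\tilde O(1+\eta s)$ by (8) and (10). If $C\eta>1$, the claim is trivial. ∎

We record one more consequence of Lemma 1(iii) and (F1)–(F3). Suppose that $\|t-t^\circ\|\lesssim\sqrt b$, and that $t$ and $d=(d_\theta,d_\beta)$ have $\tilde O(\sqrt n)$ nonzero entries. Then

$$
d^TH_n(t)d=d_\theta^TH_\theta d_\theta+w\,d_\beta^T\Psi d_\beta+o(1)\|d\|^2, \tag{12}
$$

where $H_\theta\succeq cI$ is the $\theta$-block of $H(t^\circ)$.

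## B Proof of Theorem 1

Part (a) is contained in Lemma 3(i). For the other parts, we write the diversity penalty in (1) as

$$
\frac{\lambda_d}2\Big(\|m\|^2-\sum_g\|\beta^g\|^2\Big). \tag{13}
$$

### B.1 Genes Below the Threshold

Suppose that (b) fails. Then there is a set $J$ of at most $KG$ selected genes, all with $\psi_j\le\tau-\epsilon$, such that $\sum_{j\in J}(N_j-1)>(K-1)G$.

Consider arrays $(f^1,\dots,f^G)$, with $f^g$ supported on $J\cap\mathcal M_g$, such that $\sum_g\operatorname{sign}(\beta_j^g)f_j^g=0$ for every $j$. They form a space of dimension $\sum_{j\in J}(N_j-1)$. Requiring each $\Lambda^Tf^g$ to be a multiple of the nonzero vector $\Lambda^T\beta^g$ imposes at most $(K-1)G$ linear conditions. Hence there is such an array with

$$\sum_g\|f^g\|^2=1,\qquad\Lambda^Tf^g=\sigma_g\Lambda^T\beta^g .$$

The numbers $\sigma_g$ are bounded, because $|J|\le KG$ and $\|\Lambda^T\beta^g\|\ge c_0/2$.

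Put $d^g=f^g-\sigma_g\beta^g$. This vector is supported on $\mathcal M_g$, satisfies $\Lambda^Td^g=0$, and has $\|d^g-f^g\|=o(1)$. Move every $\beta^g$ in the direction $d^g$, keeping the intercepts fixed. Small steps preserve all signs, so $\mathcal J$ is smooth along this line. By (13), its second derivative is

$$
\sum_g\left\{(0,d^g)^TH_n(t^g)(0,d^g)+(\gamma-\lambda_d)\|d^g\|^2\right\}+\lambda_d\sum_j\Big\{\sum_g\operatorname{sign}(\beta_j^g)d_j^g\Big\}^2 .
$$

The last term is $o(1)$. By (12), the whole expression equals

$$\sum_{g,j}(w\psi_j-\lambda_d)(f_j^g)^2+o(1)\le-w\epsilon+o(1)<0.$$

This contradicts local minimality and proves (b).

### B.2 Genes Above the Threshold

We compare a global minimizer with another ensemble that has the same average $\bar t=(\bar\theta,\bar\beta)$. The response enters (1) only through $\bar t$, so it cancels from the comparison. Put

$$\bar w=W(\bar\theta,0)=w+o(1),\qquad\Delta_j=\bar w\psi_j+\gamma-\lambda_d.$$

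*The competitor.* Give every model the intercept $\bar\beta_0$ and the coefficients $\tilde\beta_j^g=G\pi_{jg}\bar\beta_j$, where $\pi_{jg}\ge0$ and $\sum_g\pi_{jg}=1$. Outside $J=\{j\in\mathcal A_1:\Delta_j<0\}$, take $\pi_{jg}=1/G$. On $J$, take a vertex of the polytope defined by the further equations

$$\sum_{j\in J}(\pi_{jg}-1/G)\bar\beta_j\Lambda_j=0,\qquad1\le g\le G.$$

This polytope is compact and contains $\pi\equiv1/G$. A vertex has at most $|J|+KG$ nonzero entries, so all but $KG$ genes of $J$ are assigned to a single model. This is the standard vertex argument used, for example, by Lenstra, Shmoys and Tardos (1990). By construction, $\tilde t^g=(\bar\theta,\tilde\beta^g)$ and $\|\tilde\beta^g\|\lesssim\sqrt b$.

*The loss.* Expand $\Phi_n(t^g)$ and $\Phi_n(\tilde t^g)$ around $\bar t$, with the second-order remainder in integral form. For each ensemble the linear terms sum to zero. By Lemma 1(iii), replacing $\Phi_n$ by $\Phi$ therefore changes $\sum_g\{\Phi_n(t^g)-\Phi_n(\tilde t^g)\}$ by $\tilde O(b\sqrt{s/n})$.

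Next apply (F4). By (F1) and (F2),

$$
\sum_g\{\Phi(\theta^g,0)-\Phi(\bar\theta,0)\}\ge c\sum_g\|\theta^g-\bar\theta\|^2,
$$

$$
|W(\theta^g,0)-\bar w|\,\|\beta^g\|^2\le c\|\theta^g-\bar\theta\|^2+C\|\beta^g\|^4 .
$$

The total loss of the minimizer minus that of the competitor is thus at least

$$
\frac{\bar w}2\sum_{g,j}\psi_j\left\{(\beta_j^g)^2-(\tilde\beta_j^g)^2\right\}-\tilde O\left(b\sqrt{s/n}+b^2\right).
$$

*The comparison.* Write $\beta_j$ and $\tilde\beta_j$ for the vectors of $G$ coefficients of gene $j$. The $\ell_1$ penalty of the competitor is no larger, because $\|\tilde\beta_j\|_1=G|\bar\beta_j|\le m_j$. Global optimality and (13) give

$$
\sum_j\{\Gamma_j(\beta_j)-\Gamma_j(\tilde\beta_j)\}\lesssim b\sqrt{s/n}+b^2,\qquad\Gamma_j(v)=\Delta_j\|v\|^2+\lambda_d\|v\|_1^2 .
$$

For $j\in J$, we have $\Gamma_j(\beta_j)\ge(\Delta_j+\lambda_d)m_j^2\ge0$. The middle expression is at least $\Gamma_j(\tilde\beta_j)$ if $j$ is assigned to a single model. Each of the at most $KG$ other genes of $J$ has $\Gamma_j(\tilde\beta_j)\lesssim b^2$.

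For selected genes outside $J$,

$$\Gamma_j(\beta_j)-\Gamma_j(\tilde\beta_j)\ge\Delta_j\sum_g(\beta_j^g-\bar\beta_j)^2\ge0.$$

Let $\mathcal X=\{j:\psi_j\ge\tau+\epsilon,\ 0<N_j<G\}$. A gene in $\mathcal X$ has $\Delta_j\ge w\epsilon/2$. It has one zero coefficient and one of absolute value at least $m_j/G$, so $\sum_g(\beta_j^g-\bar\beta_j)^2\ge m_j^2/(2G^2)$. Consequently,

$$
\sum_{j\in\mathcal X}m_j^2\lesssim b\sqrt{s/n}+b^2. \tag{14}
$$

*Counting.* Let $\vartheta=nb^2/s$. If $\vartheta\ge1$, part (c) is trivial. Otherwise, use (14) for the genes with $m_j>\eta\nu$ and Lemma 3(iv) for the rest. Both $nb^2$ and $1+sb$ are at most $2b\sqrt{sn}=2s\sqrt\vartheta$. Hence

$$|\mathcal X|\lesssim\eta s+s\sqrt\vartheta/\eta^2 .$$

The choice $\eta=\vartheta^{1/6}$ lies in $[1/n,1]$, because $\vartheta\ge1/s$, and it proves (c). By part (a), $\vartheta\lesssim n^{1-3a}$, which gives the last assertion of (c).

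### B.3 Identical Models

For (1), condition (5) can be written as

$$R_j^g+(\lambda_d-\gamma)\beta_j^g\in(\lambda+\lambda_dm_j)\,\partial|\beta_j^g|.$$

The multiplier on the right is the same for all models. Subtract the conditions for models $g$ and $h$, multiply by $\beta_j^g-\beta_j^h$, and sum over $j$. With $d=t^g-t^h$, monotonicity of the subdifferential and the intercept equations give

$$
\int_0^1d^TH_n(t^h+vd)\,d\;dv=\frac1n\sum_i(q_i^g-q_i^h)z_i^Td\le(\lambda_d-\gamma)\|d_\beta\|^2 .
$$

If all $\psi_j\ge\tau+\epsilon$, then (12) yields $c\|d_\theta\|^2+w\epsilon\|d_\beta\|^2\le o(1)\|d\|^2$. Thus $d=0$, which proves (d). ∎

## C Proofs for Strong Genes

### C.1 Proof of Proposition 1

If $\kappa=\infty$, then

$$Q(v)=\tfrac{1-\varrho}2\|v\|^2+\tfrac\varrho2\|v\|_1^2-\sum_gv_g+\tfrac G2 .$$

For $\varrho<1$ this function is strictly convex and permutation invariant. Its minimizer therefore has equal entries, and their value follows by differentiation.

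Now let $\varrho>1$. A minimizer $v$ has no negative entry, since changing the sign of such an entry lowers $Q$. Suppose that $v_g,v_h>0$ and $\varrho v_gv_h\le\kappa$. Fix each minimum in (2) at an argument that attains it, choosing the product for this pair. As in Motzkin and Straus (1965), shift mass between $v_g$ and $v_h$. The resulting majorant of $Q$ has second derivative $2-2\varrho<0$, a contradiction.

Hence every pair of positive entries satisfies $\varrho v_gv_h>\kappa$. The penalty is then locally constant in these entries, so they equal one, and $Q(v)$ equals (3). Any vector of zeros and ones has a value no larger than its own expression (3). It follows that $N$ minimizes (3). ∎

### C.2 Reduction to One Gene

**Lemma 4.** *Consider any sequence, with $n\to\infty$, of data sets in the events of Lemmas 1 and 2, tuning parameters in (C3), caps $\mu\in(0,\infty]$, global minimizers of (4) and strong genes $j$. Put*
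$$v=\beta_j/\beta_j^*\in\mathbb R^G,\qquad\varrho=\tau/\psi_j,\qquad\kappa=\mu/(2I_j).$$
*Then $v$ and $\varrho$ are bounded. If $(v,\varrho,\kappa)\to(\bar v,\bar\varrho,\bar\kappa)$, where $\bar\kappa\in[0,\infty]$, then $\bar v$ minimizes (2) with parameters $(\bar\varrho,\bar\kappa)$. If also $\bar\varrho>1$, then $N_j$ eventually equals the number of ones in $\bar v$.*

*Proof.* Boundedness follows from Lemma 3(iii), (C1) and (C3). Fix $v'\in\mathbb R^G$ and put $\delta_g=(v_g'-v_g)\beta_j^*$. We change the coefficients of gene $j$ and compensate for its factor loadings with all the genes. Let $\iota_j$ be the $j$th unit vector, and let $\ell=\Lambda(\Lambda^T\Lambda)^{-1}\Lambda_j$. Then

$$\Lambda^T(\iota_j-\ell)=0,\qquad\|\ell\|_\infty\le\frac1{c_0p},\qquad\|U\ell\|\lesssim\sqrt{n/p}\le1 .$$

Replace each $\beta^g$ by $\beta^g+\delta_g(\iota_j-\ell)$. The linear predictors change by $\delta_g(U_j-U\ell)$. Since the logistic loss is 1-Lipschitz, omitting $U\ell$ alters $\mathcal V_n$ by $\tilde O(|\beta_j^*|/\sqrt n)$. Lemma 3(ii) and (12) then show that the loss of model $g$ changes by

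$$
-\delta_gw\psi_j(\beta_j^*-\beta_j^g)+\tfrac12w\psi_j\delta_g^2+o(I_j)=I_j\left\{(v_g'-1)^2-(v_g-1)^2+o(1)\right\}.
$$

The sparsity penalty changes by $O(\lambda_s|\beta_j^*|)=o(I_j)$. The terms $\delta_g\ell$ alter the diversity penalty by $\tilde O(|\beta_j^*|/p)=o(I_j)$, because $\|m\|_1\lesssim1$. The total change in (4) is therefore

$$2I_j\{Q(v')-Q(v)+o(1)\}.$$

This is nonnegative by global optimality. Passing to the limit shows that $\bar v$ is a minimizer.

Suppose now that $\bar\varrho>1$. By Proposition 1, $\bar v\in\{0,1\}^G$, and (3) shows that $\bar v_g=1$ for some $g$. It remains to exclude that $\bar v_h=0$ while $\beta_j^h\ne0$ along a subsequence. In that case $\bar\kappa>0$ by (3). Since $\varrho|v_gv_h|\to0$, the pair $(g,h)$ is eventually below the cap, so $\omega_j^{hg}=\lambda_d$. Condition (5) for model $h$ gives $|R_j^h|\ge\lambda_d|\beta_j^g|$. Dividing by $w\psi_j|\beta_j^*|$ and using Lemma 3(ii) yields $1\ge\bar\varrho$, a contradiction. ∎

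### C.3 Proof of Theorem 2

If the theorem failed, there would be a sequence of counterexamples as in Lemma 4, with $\kappa=\infty$. Pass to a convergent subsequence on which one of the two cases holds throughout.

If $\psi_j\le\tau-\epsilon$, then $\bar\varrho\ge1+\epsilon$. Proposition 1 and Lemma 4 give $N_j=1$ eventually, and $\bar\beta_j/\beta_j^*\to1/G$.

If $\psi_j\ge\tau+\epsilon$, then $\bar\varrho\le1-\epsilon$. Every entry of $v$ tends to $1/\{1+(G-1)\bar\varrho\}>0$, so $N_j=G$ eventually and $\bar\beta_j/\beta_j^*$ has the same limit.

Both conclusions contradict the choice of the sequence. ∎

### C.4 Proof of Corollary 1

Theorem 2 gives (a), together with $\bar\beta_j=\{1+o(1)\}\beta_j^*/G$ uniformly over the active genes. Null genes have $|\bar\beta_j|\lesssim r$ by Lemma 3(iii), which proves (c).

Since $\|\beta^*\|_1\le C_0$, the active genes contribute $\Lambda^T\beta^*/G+o(1)$ to $\Lambda^T\bar\beta$. On the other hand, $\Lambda^T\bar\beta=\Lambda^T\beta^*+o(1)$ by Lemma 3(i). Using (C2) and Lemma 3(iii), we obtain

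$$c\le\sum_{j\text{ null}}m_j\lesssim s/\sqrt n+r\sqrt s .$$

The last term is $\tilde O(\sqrt b)$. Hence $s\gtrsim\sqrt n$, and so $s=n^{1/2+o(1)}$.

There are at most $C_0/r=o(s)$ active genes. By Theorem 1(c), the proportion of selected genes that are null and have fewer than $G$ votes is $\tilde O(n^{(1/2-2a)/6})$. This tends to zero because $a>1/4$, and (b) follows. ∎

### C.5 Proof of Theorem 3

First consider a gene with $|\beta_j^*|<n^{\epsilon/3}r$. Then $I_j=o(\mu)$, and Lemma 3(iii) gives $\lambda_dm_j^2=o(\mu)$. All its pairs are thus strictly below the cap. If two models contained this gene, we could increase the absolute value of its coefficient in one model and decrease it equally in the other. Since $S'\le1/4$ and $\lambda_d\ge1/2$, the second derivative of (4) in this direction would be at most

$$\frac1{2n}\sum_ix_{ij}^2+2\gamma-2\lambda_d<0 .$$

Hence $N_j\le1$, and the gene belongs to none of the three sets in the theorem.

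Every other gene is strong with $\epsilon/3$ in place of $\epsilon$, and has $\varrho=\lambda_d/(w\psi_j)\ge2$. Suppose that there is a sequence of counterexamples among these genes. Pass to a convergent subsequence on which the same inclusion fails for the same $k$. By Lemma 4 and Proposition 1, $N_j$ eventually minimizes (3) with parameter $\bar\kappa$. Increasing $N$ by one changes (3) by $\bar\kappa N-1/2$, and $I_j/\mu\to1/(2\bar\kappa)$.

If $I_j/\mu\ge k-1+\epsilon$, this change is negative for all $N\le k-1$, so $N_j\ge k$. If $I_j/\mu\le k-1-\epsilon$, it is positive for all $N\ge k-1$, so $N_j\le k-1$. The latter conclusion also holds when $\bar\kappa=\infty$, since then $N_j=1$. Neither inclusion can fail, which completes the proof. ∎
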